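# Real-Time Deferrable Load Control: Optimal Variance from the Probability of Valley Filling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deferrable loads can absorb the fluctuations of renewable generation, within their deadlines and rate limits. Gan, Wierman, Topcu, Chen and Low computed the expected load variance $\Phi$ of model predictive control when valley filling succeeds with probability one. This paper studies the best variance of any real-time controller when valley filling can fail. We assume independent sub-exponential innovations, relatively small fluctuations of the load sizes, and a reserve that exceeds the noise level and its memory by polylogarithmic factors. For an arbitrary mean base load and heterogeneous deadlines and rate limits, we bound the optimum on both sides by expressions of the form $\Phi+(2\gamma^2/T)\ln(1/\Pi)$. Here $T$ is the horizon, $\gamma^2$ is the long-run noise variance, and $\Pi$ is the best probability of valley filling in a Gaussian model. The two bounds differ by small error terms and small perturbations of the noise level and the flexibility. For stationary fleets with a flat mean schedule they give a closed-form asymptotic formula. On one such family, model predictive control has variance $\Omega(T^{-1/2})$ while the optimum is $O(\ln T/T)$.

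## Keywords

Deferrable load control; Demand response; Causal transport; Brownian bridge

## 1. INTRODUCTION

Electric vehicles and similar loads need a fixed amount of energy by a deadline, and are largely indifferent to when they receive it. A utility can use this freedom to flatten the aggregate load. It must do so in real time, because renewable generation and future arrivals are known only through predictions.

Gan et al. [6] proposed a shrinking-horizon model predictive controller (MPC) for this task. Their main result, [6, Theorem 2], gives its expected load variance as

$$\Phi:=\frac{s^2}{T}\sum_{t=2}^T\frac1t+\frac{\sigma^2}{T^2}\sum_{t=0}^{T-1}F^2(t)\frac{T-t-1}{t+1}.\tag{1}$$

Here $s^2$ and $\sigma^2$ measure the uncertainty of arrivals and base load, and $F$ describes the correlation of the base load. The result assumes that, at every time and on almost every sample path, the predicted remaining load can be made exactly flat. Deadlines and rate limits therefore do not appear in (1), and the formula does not say what they cost.

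*Summary and contributions of this paper.*

**We identify the term that must be added to (1) when valley filling can fail, including its constant.** There are three contributions.

First, under the tail, size and reserve conditions of Section 4, we bound the added term from above and below by $2\gamma^2/T$ times the logarithm of an inverse valley-filling probability, at slightly perturbed parameters (Theorem 1). The lower bound holds for every real-time controller. No flat schedule needs to exist, even for the mean instance.

Second, for bounded innovations we prove an upper bound of the same form, with a larger constant and no reserve or relative-size condition (Theorem 2). For a fixed summable filter with nonzero sum, fixed noise laws and bounded windows, (1) remains the asymptotic optimum as soon as valley filling succeeds with probability $T^{-o(1)}$.

Third, we evaluate the added term for stationary fleets with heterogeneous windows and rate limits, a flat mean schedule and a large reserve. It is given by Kolmogorov's distribution function (Theorem 3). We also show that MPC can miss the optimum by a polynomial factor (Proposition 1), so a different controller is needed.

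*Related work.*

Chen et al. [4] proved concentration and worst-case bounds for the controller of [6]. They keep the valley-filling assumption and name its relaxation as an open challenge. Related predictive controllers appear in [14, 15], and minimum-variance distributed scheduling is studied in [10].

The closest result to Theorem 3 is due to Lifshits and Setterqvist [8]. They found the long-run energy $\pi^2/(4B^2)$ of optimal Markovian pursuit of a Wiener process within distance $B$. This is the long-horizon limit of our formula for one ideal battery and Brownian noise. Inverse-square laws of this kind also occur in [2].

The link between the energy of a drift and a log-probability goes back to Föllmer [5]; see also [3]. We use Talagrand's transport inequality [13] in its causal form [1], Marton's coupling [9], and Sakhanenko's Gaussian approximation [11]. Our main technical step is Lemma 4, which transfers controllers between noise models while preserving causality, every load's constraints and the leading constant.

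## 2. MODEL OVERVIEW AND NOTATION

We follow [6], with two restrictions: innovations are independent over time, and loads come from finitely many types. Time slots are $1,\dots,T$, with $T\ge2$.

For a vector $w$, write $|w|$ for its Euclidean norm and $w[t]=\sum_{\tau\le t}w(\tau)$. For a path $h$, write $\Delta h(t)=h(t)-h(t-1)$. For random $X$, let $\|X\|=(\mathbf E|X|^2)^{1/2}$ and $\|X\|_\psi=\inf\{A>0:\mathbf Ee^{|X|/A}\le2\}$.

### 2.1 Renewable generation and non-deferrable load

The base load is

$$b(t)=\bar b(t)+\sum_{\tau\le t}f(t-\tau)e(\tau),$$

where $\bar b$ is arbitrary and each $e(t)$ has mean $0$ and variance $\sigma^2$. Let $F(t)=\sum_{j=0}^tf(j)$.

### 2.2 Deferrable load

Load $n\in\{1,\dots,N\}$ represents the appliances of one type that arrive in slot $t_n$. Its size $P_n\ge0$ is revealed at $t_n$, and has mean $\lambda_n>0$ and variance $s_n^2$. It consumes $P_nq_n$, where the profile $q_n$ lies in a given nonempty set

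$$Q_n=\{q\in\mathbb R^T:\ \underline q_n\le q\le\overline q_n,\ q[T]=1\}.$$

The limits are nonnegative, and vanish before $t_n$ and after the deadline. Let $D\ge1$ be an integer such that every load with $s_n>0$ has its deadline before $t_n+D$.

The total request $a(t)=\sum_{n:t_n=t}P_n$ has variance $s^2$ in every slot. The innovations $\omega(t)=(e(t),(P_n)_{n:t_n=t})$ are independent over $t$, and $e$ is independent of the sizes.

### 2.3 The deferrable load control problem

A process is *adapted* if its value at $t$ depends only on the innovations up to $t$. It is *predictable* if it depends only on those before $t$. A *controller* is an adapted choice of profiles with $q_n\in Q_n$ almost surely. Its aggregate load is $d=b+\sum_nP_nq_n$. We study

$$V^*=\inf_{\text{controllers}}\mathbf EV(d),\qquad V(d)=\frac1T\sum_{t=1}^T\Big(d(t)-\frac{d[T]}T\Big)^2.$$

Put $\mu=(\bar b[T]+\sum_n\lambda_n)/T$ and $\zeta(t)=F(T-t)e(t)+a(t)-\mathbf Ea(t)$. The *valley-filling trajectory* is

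$$m(t)=\mu+\sum_{\tau\le t}\frac{\zeta(\tau)}{T-\tau+1}.$$

Under the assumption of [6], MPC produces $d=m$ [6, Appendix A.4].

## 3. ALGORITHM DESIGN

Our controller uses a small part of the fleet's flexibility as a buffer. The rest follows a simulated scenario in which valley filling succeeds.

### 3.1 Flexibility and reserve

Fix any reference profiles $q_n^\circ\in Q_n$, and define

$$x^\circ=\bar b+\sum_n\lambda_nq_n^\circ-\mu,\qquad \mathcal K=\prod_n\lambda_n(Q_n-q_n^\circ),\qquad Sy=\sum_ny_n.$$

Thus $x^\circ$ is the imbalance of the mean reference schedule, and $x^\circ[T]=0$. The compact convex set $\mathcal K\ni0$ consists of the deviations available to the mean fleet. The *reserve* is

$$\rho=\min_{1\le t<T}\sum_n\rho_n(t),\qquad \rho_n(t)=\frac{\lambda_n}2\min_{\tau\in\{t,t+1\}}\min\{q_n^\circ(\tau)-\underline q_n(\tau),\ \overline q_n(\tau)-q_n^\circ(\tau)\}.$$

Suppose $\rho>0$, and let $h$ satisfy $|h(t)|\le\theta\rho$ and $h(0)=h(T)=0$. Split $h(t)$ into parts $h_n(t)$ proportional to $\rho_n(t)$, and put $y_n=\Delta h_n$. Then

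$$y\in\theta\mathcal K,\qquad Sy=\Delta h,\tag{2}$$

and $y$ is adapted whenever $h$ is. We call this construction the *buffer*.

### 3.2 Control through a simulated scenario

Let $\beta$ be a Brownian bridge on $[0,T]$, so that $\operatorname{Var}\beta(t)=t(T-t)/T$. For $c,v>0$, define

$$\Pi(c,v)=\sup_y\mathbf P\big(x^\circ+v\Delta\beta+Sy=0\big),\qquad \Psi(c,v)=2v^2\ln\frac1{\Pi(c,v)}.$$

The supremum is over rules $y\in c\mathcal K$ such that $y(t)$ depends only on $\beta(1),\dots,\beta(t)$. So $\Pi(c,v)$ is the best probability that the mean fleet, with its flexibility scaled by $c$, keeps the load exactly flat against bridge noise of level $v$. By (2), it is positive when $\rho>0$.

**Algorithm 1.** Fix a nearly optimal rule for $\Pi$. In each slot:

1. Extend a simulated Gaussian sequence whose block sums follow, on average and one block late, those of the observed noise.
2. Transport this sequence causally to the Gaussian law conditioned on the success of the rule.
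3. Apply the rule to the transported sequence, and average its decision over the simulation.
4. Absorb the remaining mismatch in the buffer. Scale down the deviation of any load whose realized size is too small.

Sections A.3–A.5 specify these steps. We make no claim about their running time.

## 4. PERFORMANCE EVALUATION

We ask how far $V^*$ lies above (1), and how likely valley filling must be for (1) to remain accurate. The starting point is an identity, proved in Section A.1.

**LEMMA 1.** *Every controller satisfies $\mathbf EV(d)=\Phi+\|d-m\|^2/T$.*

Hence $V^*\ge\Phi$ always, and the theorem of [6] is the case $d=m$.

*The optimal expected load variance.*

Fix a number $F_*$; the natural choice is $\sum_{j\ge0}f(j)$. Define

$$\gamma^2=s^2+\sigma^2F_*^2,\qquad \kappa^2=s^2D+\sigma^2\sum_{j=0}^{T-1}(F(j)-F_*)^2,\qquad \eta=\max_n\frac{s_n}{\lambda_n}.$$

These measure the long-run noise level, its memory, and the relative fluctuation of the sizes. Let $L=\ln\big(NT(1+\kappa/\gamma)\big)$.

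**Assumption A.** We have $\gamma,\rho>0$. The variables $e(t)$ and $P_n-\lambda_n$ are mutually independent, and each of them satisfies $\|X\|_\psi\le K\|X\|$.

**THEOREM 1.** *Under Assumption A there is a constant $C_*$, depending only on $K$, such that whenever*

$$C_*L\Big(\sqrt{\gamma/\rho}+\kappa/\rho+\eta\Big)\le\varepsilon\le\frac12,\tag{3}$$

*we have*

$$\Big(1-\frac1T\Big)\Psi\big(1+\varepsilon,(1-\varepsilon)\gamma\big)-\frac{\gamma^2}T\ \le\ T(V^*-\Phi)\ \le\ \Big(1+\frac1T\Big)\Psi\Big(1-\varepsilon,\frac\gamma{1-\varepsilon}\Big)+\frac{\gamma^2}T.$$

The proof is in Sections A.2–A.5.

For bounded $D$ and a fixed finite or exponential filter as in [6], we have $\kappa=O(\gamma)$. One can then take $\varepsilon\to0$ as soon as $\rho\gg\gamma\ln^2(NT)$ and $\eta\ln(NT)\to0$. The noise laws and the filter enter the two bounds only through $\gamma$ and $\varepsilon$. The additive error in $V^*$ is $\gamma^2/T^2$, far below the order $\gamma^2\ln T/T$ of $\Phi$.

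*Fleets without a reserve.*

The next theorem needs neither Assumption A nor (3). In particular, sizes within a slot may be dependent and may often be zero.

**THEOREM 2.** *Suppose each $e(t)$ lies in an interval of length $M_e$, and any two possible size vectors of one slot are within $M_a$ in the $\ell_1$ norm. If some controller achieves $d=m$ with probability $p>0$, then*

$$\Phi\le V^*\le\Phi+\frac{18M^2}T\ln\frac1p,\qquad M=M_e\sum_{j=0}^{T-1}|f(j)|+M_a\sqrt D.$$

The proof is in Section A.6. Suppose $M$ is bounded and $\Phi$ has order $\ln T/T$. Then $p=T^{-o(1)}$ gives $V^*\sim\Phi$, and $p=T^{-O(1)}$ gives $V^*=O(\Phi)$. Even $p=e^{-o(T)}$ gives $V^*\to0$.

## 5. EXPLICIT RESULTS

### 5.1 Loads without rate limits

For these loads, $\Pi$ is the Gaussian measure of an explicit polyhedron.

**COROLLARY 1.** *Suppose each $Q_n$ consists of all nonnegative unit-energy profiles on an interval $I_n$. Then Theorem 1 holds with*

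$$\Pi(c,v)=\mathbf P\Big(\sum_{t\in I}w(t)\ge c\sum_{n:I_n\subseteq I}\lambda_n\ \text{ for all intervals }I\Big),\qquad w=c\sum_n\lambda_nq_n^\circ-x^\circ-v\Delta\beta.$$

This is proved in Section A.7.

### 5.2 Stationary fleets

Call an instance *stationary* if the following hold.

- Each slot $t\le T-D+1$ receives one load of each of a list of types. Type $j$ has mean size $\lambda_j$, a window of $D_j$ slots starting on arrival, and constant limits $0$ and $u_j\in[1/D_j,1]$. Here $D=\max_jD_j\le T$.
- Loads that arrive later have fixed profiles.
- The reference profiles of the types are uniform, and $x^\circ=0$.

Define

$$B=\sum_j\lambda_j\sum_{i=1}^{D_j}\Big(\min\{1,iu_j\}-\frac i{D_j}\Big).$$

If the charging times $1/u_j$ are integers, then $B=\frac12\sum_j\lambda_j(D_j-1/u_j)$, half the sum of energy times laxity. Let

$$G(x)=\mathbf P\big(\sup|\beta|\le x\sqrt T\big)=\frac{\sqrt{2\pi}}x\sum_{i\ge1}e^{-(2i-1)^2\pi^2/(8x^2)}$$

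be Kolmogorov's distribution function.

**THEOREM 3.** *Consider stationary instances that satisfy Assumption A with a fixed $K$. Suppose $T\to\infty$ and*

$$L\Big(\sqrt{\gamma/\rho}+(\kappa+\gamma\sqrt D)/\rho+\eta\Big)\to0.\tag{4}$$

*Then*

$$V^*=\Phi+\frac{2\gamma^2}T\left((1+o(1))\ln\frac1{G\big(B/(\gamma\sqrt T)\big)}+o(1)\right).$$

*If also $f$ is fixed and $F_*=\sum_jf(j)\ne0$, then*

$$V^*\sim\frac{\gamma^2\ln T}T+\frac{\pi^2\gamma^4}{4B^2}.$$

The proof is in Section A.8. Under these hypotheses, (1) is asymptotically the optimum if and only if $B\gg\gamma\sqrt{T/\ln T}$.

Condition (4) describes a large fleet. For example, fix either filter of [6] and the shapes of the types, one of which has $D_j=D\ge2$ and $u_j>1/D$. Let $N=O(T)$, let all mean sizes have order $\Lambda$, and let $s_n=O(\sqrt\Lambda)$. Then (4) holds if $\Lambda\gg\ln^4T$ and $\sigma\ll\Lambda/\ln^2T$.

### 5.3 The improvement over model predictive control

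Take $s=0$, $f(0)=1$, $f(j)=0$ for $j>0$, and $e(t)=\pm\sigma$ with equal probabilities. For each $t<T$ there is one load of size $2B$, which may be split freely between slots $t$ and $t+1$. Choose $\bar b$ so that the even splits give a flat mean load. All loads are announced at time 1.

**PROPOSITION 1.** *If $\sigma\le B\le\sigma\sqrt T/10$, then the controller of [6], with its subproblems solved exactly, has $\mathbf EV\ge\Phi+\sigma^3/(16B)$.*

The proof is in Section A.9. For $B=\sigma\sqrt T/10$, the variance of MPC is at least $5\sigma^2/(8\sqrt T)$. Theorem 3 applies with $\rho=B/2$ and $\kappa=\eta=0$, and gives $V^*\sim\sigma^2\ln T/T$.

## 6. CONCLUDING REMARKS

Under the conditions of Theorem 1, the cost of deadlines and rate limits is governed by the logarithm of a valley-filling probability, with coefficient $2\gamma^2/T$. The two bounds are evaluated at slightly different parameters. We showed that this difference is asymptotically harmless for the stationary fleets of Theorem 3, and we do not claim this for every instance. It remains open to find an efficient decentralized implementation of Algorithm 1, and to find the sharp constant without a reserve or for long-memory filters.

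## 7. REFERENCES

[1] J. Backhoff Veraguas, M. Beiglböck, Y. Lin, and A. Zalashko. Causal transport in discrete time and applications. *SIAM J. Optim.*, 27, 2017.

[2] R. Berry and R. Gallager. Communication over fading channels with delay constraints. *IEEE Trans. Inform. Theory*, 48, 2002.

[3] M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Ann. Probab.*, 26, 1998.

[4] N. Chen, L. Gan, S. H. Low, and A. Wierman. Distributional analysis for model predictive deferrable load control. In *IEEE CDC*, 2014. arXiv:1403.6887.

[5] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer, 1985.

[6] L. Gan, A. Wierman, U. Topcu, N. Chen, and S. H. Low. Real-time deferrable load control: handling the uncertainties of renewable generation. In *ACM e-Energy*, 2013.

[7] W. A. Horn. Some simple scheduling algorithms. *Naval Res. Logist. Quart.*, 21, 1974.

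[8] M. Lifshits and E. Setterqvist. Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.*, 125, 2015.

[9] K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*, 6, 1996.

[10] Y. Nakahira, A. Ferragut, and A. Wierman. Minimal-variance distributed deadline scheduling. arXiv:2004.12280.

[11] A. I. Sakhanenko. Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat. (Novosibirsk)*, 3, 1984.

[12] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 1967.

[13] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

[14] W. Tang and Y. J. Zhang. A model predictive control approach for low-complexity electric vehicle charging scheduling: optimality and scalability. arXiv:1502.01456.

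[15] X. Zhou and L. Chen. Demand shaping in cellular networks. arXiv:1707.02503.

# APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 1

Both $d[T]$ and $m[T]$ equal $T\mu+\zeta[T]$. So $u=d-m$ is adapted and $u[T]=0$. Since $m$ is a martingale,

$$\sum_t\mathbf E\,m(t)u(t)=\mathbf E\,m(T)u[T]=0.$$

Hence $\mathbf EV(d)=\mathbf EV(m)+\|u\|^2/T$. By independence of the $\zeta(\tau)$,

$$\mathbf EV(m)=\frac1T\sum_{j=0}^{T-1}\big(s^2+\sigma^2F^2(j)\big)\Big(\frac1{j+1}-\frac1T\Big)=\Phi.\quad\blacksquare\tag{5}$$

### A.2 Preliminaries for Theorem 1

In Sections A.2–A.5 we rescale energy so that $\gamma=1$, and set $\delta=T^{-10}$. The constants $C,C_1,C_2$ depend only on $K$, and $C$ may change between occurrences. The constant $C_*$ is chosen last.

Conditional expectation does not increase $\|\cdot\|_\psi$. For independent centered variables, Bernstein's inequality gives $\|\sum X_i\|_\psi\le C(\sum\|X_i\|_\psi^2)^{1/2}$. If $\|X\|_\psi\le A$ and $u\ge0$, then

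$$\mathbf P(|X|>u)\le2e^{-u/A},\qquad \mathbf E(|X|-u)_+^2\le4A^2e^{-u/A}.\tag{6}$$

We also use two published results.

**(S)** A consequence of [11]. Let $X$ be a sum of $k$ independent variables with mean $0$, variance $1$ and $\psi$-norm at most $A$. Then $X$ can be coupled with $Y\sim N(0,k)$ so that $\mathbf Ee^{|X-Y|/A'}\le A'k$, where $A'$ depends only on $A$.

**(T)** [13; 1, Section 5.2]. Let $g$ be a standard Gaussian vector, and let $\nu$ have finite relative entropy $H$ with respect to its law. The Knothe–Rosenblatt map gives $\tilde g\sim\nu$ such that $\tilde g(t)$ is a function of $g(1),\dots,g(t)$ and $\|g-\tilde g\|^2\le2H$.

Define a $T\times(T-1)$ matrix $U$ by $(U\xi)[T]=0$ and

$$(U\xi)[t]=\sum_{\tau\le t}\frac{T-t}{\sqrt{(T-\tau)(T-\tau+1)}}\,\xi(\tau),\qquad t<T.\tag{7}$$

When $\xi$ has a $T$th coordinate, $U$ ignores it. Column $\tau$ vanishes before row $\tau$, is positive in that row, and is constant afterwards. It has sum $0$ and norm $1$. So $U$ is a triangular isometry onto the zero-sum vectors.

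For standard Gaussian $g$, it follows that $Ug$ has the law of $\Delta\beta$, and that $Ug$ and $g$ carry the same information up to each time $t<T$. We identify $\Delta\beta$ with $Ug$. The last value $y(T)$ of a rule is determined by the earlier ones, since $y_n[T]=0$.

The coefficients in (7) lie in $[0,1]$ and increase with $\tau$. Summation by parts therefore gives

$$\|(U\xi)[t]\|_\psi\le2\max_{\tau\le t}\|\xi[\tau]\|_\psi.\tag{8}$$

Call a random vector $R$ *negligible* if $\mathbf P(R\ne0)\le\delta$ and $\|R\|\le\delta$.

**LEMMA 2.** *Let $w$ be adapted, with $w[T]=0$ and $\max_t\|w[t]\|_\psi\le A$. Suppose that $A=C(1+\kappa)$ or $A=C\min\{L/\varepsilon,\sqrt T\}$. If $C_*$ is large enough, there is an adapted $y\in(\varepsilon/3)\mathcal K$ such that $w+Sy$ is negligible.*

*Proof.* Let $u=\varepsilon\rho/3$. Apply (2) with $h(t)$ equal to $-w[t]$ clipped to $[-u,u]$. By (6), $R=w+Sy$ satisfies

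$$\mathbf P(R\ne0)\le2Te^{-u/A},\qquad\|R\|^2\le16TA^2e^{-u/A}.$$

Condition (3) implies $\rho\ge1$, $\varepsilon\rho\ge C_*L(1+\kappa)$ and $\varepsilon^2\rho\ge C_*^2L^2$. In both cases, therefore, $u/A\ge C_*L/C$ and $A\le Ce^L$. Since $L\ge\ln T\ge\ln2$, a large $C_*$ suffices. ∎

### A.3 Reduction to white noise and the mean fleet

Let $\xi(t)=F_*e(t)+a(t)-\mathbf Ea(t)$. These variables are independent, with mean $0$, variance $1$ and $\psi$-norm at most $C$. Put

$$\mathcal E=\sqrt{T(V^*-\Phi)},\qquad J(c)=\inf\{\|x^\circ+U\xi+Sy\|:\ y\in c\mathcal K\text{ adapted to }\omega\}.$$

**LEMMA 3.** $J(1+2\varepsilon/3)-2\delta\le\mathcal E\le J(1-2\varepsilon/3)+2\delta$.

*Proof.* Let $x=b+\sum_nP_nq_n^\circ-m$. By Lemma 1, $\mathcal E$ is the infimum of $\|x+Sy\|$ over adapted $y$ with $y_n\in P_n(Q_n-q_n^\circ)$.

The vector $w=x-x^\circ-U\xi$ is adapted, and $w[T]=0$. Fix $t<T$, and put

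$$\phi_\tau=\frac{t-\tau+1}{T-\tau+1},\qquad c_\tau=\sqrt{\frac{T-\tau+1}{T-\tau}}.$$

The definitions give

$$\begin{aligned}w[t]={}&\sum_{\tau\le t}e(\tau)\big(F(t-\tau)-F_*-\phi_\tau(F(T-\tau)-F_*)\big)\\&-\sum_{n:t_n\le t}(P_n-\lambda_n)(1-q_n^\circ[t])-\sum_{\tau\le t}\xi(\tau)(c_\tau-1)(1-\phi_\tau).\end{aligned}$$

Only loads with $t_n>t-D$ contribute to the second sum. In the third, $0\le c_\tau-1\le1/(2(T-\tau))$. Bernstein's inequality, applied to each sum, gives $\|w[t]\|_\psi\le C(1+\kappa)$.

We apply Lemma 2 to $w$ or $-w$. This allows us to exchange $x$ and $x^\circ+U\xi$ in either direction, at the price of an extra $(\varepsilon/3)\mathcal K$ and an error $\delta$.

It remains to adjust the sizes. Given $y\in(1-\varepsilon/3)\mathcal K$, multiply $y_n$ by $\min\{1,P_n/((1-\varepsilon/3)\lambda_n)\}$. The result lies in $P_n(Q_n-q_n^\circ)$. Conversely, given $y_n\in P_n(Q_n-q_n^\circ)$, multiply it by $\min\{1,(1+\varepsilon/3)\lambda_n/P_n\}$. The resulting array lies in $(1+\varepsilon/3)\mathcal K$.

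Both operations preserve adaptedness, because $y_n$ vanishes before $t_n$. Since $Q_n$ has diameter at most $\sqrt2$, both change $y_n$ by at most $\sqrt2(|P_n-\lambda_n|-\varepsilon\lambda_n/3)_+$. By (6), (3) and $s_n\le1$, the change in $Sy$ has norm at most

$$2\sqrt2KNe^{-C_*L/(6K)}\le\delta.$$

For the upper bound, exchange the noise and then adjust the sizes. For the lower bound, do these steps in the opposite order. ∎

### A.4 Transfer between noise models

A *noise model* is a sequence $\omega(1),\dots,\omega(T)$ of independent random vectors, together with functions $\xi(t)$ of $\omega(t)$ that have mean $0$, variance $1$ and $\psi$-norm at most $C$. We need two such models: the one in Section A.3, and the Gaussian model $\omega=\xi=g$.

**LEMMA 4.** *Let $(\omega,\xi)$ and $(\omega',\xi')$ be noise models, and let $0<v\le2$. Let $y'\in c\mathcal K$ be adapted to $\omega'$, and put $r'=x^\circ+vU\xi'+Sy'$. Then there is a $y\in(c+\varepsilon/3)\mathcal K$, adapted to $\omega$, such that*

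$$x^\circ+(1-\varepsilon)vU\xi+Sy=r+R,$$

*where $R$ is negligible, $r$ is predictable, $r[T]=0$ and $\|r\|\le\|r'\|$.*

*Proof.* Cut time into blocks of length $k=\lceil(C_2L/\varepsilon)^2\rceil$. We simulate $\omega'$ from $\omega$. The first block of $\omega'$ is drawn independently of $\omega$. If $k\ge T$, this completes the simulation. Otherwise, pad the last block of $\omega'$ with independent standard Gaussian slots. Block $i+1$ of $\omega'$ is drawn from block $i$ of $\omega$ and fresh randomness, as follows.

*Step 1: an approximate coupling.* Let $X=X_i$ be the sum of $\xi$ over block $i$, and let $X'=X'_{i+1}$ be the sum of $\xi'$ over block $i+1$. Couple both to one Gaussian variable by (S). By Cauchy–Schwarz, $\mathbf Ee^{|X-X'|/C}\le CT$.

Under this coupling let $Z=X-\mathbf E(X'\mid X)$. It is a centered function of $X$, and $\mathbf Ee^{|Z|/C}\le CT$ by Jensen's inequality. Put

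$$Z^>=Z\mathbf 1_{\{|Z|>C_1L\}},\qquad\tilde Z=Z-Z^>+\mathbf EZ^>.$$

Then $\mathbf E\tilde Z=0$ and $|\tilde Z|\le2C_1L$. For $C_1$ large,

$$\mathbf Ee^{|Z^>|/(2C)}\le1+CTe^{-C_1L/(2C)}\le1+1/T.$$

There are at most $T$ blocks, and they are independent. Hence $\sum_i|Z_i^>|$ has $\psi$-norm and mean at most $C$, and so

$$\Big\|\sum_i|Z_i-\tilde Z_i|\Big\|_\psi\le C.\tag{9}$$

*Step 2: removing the bias.* Since $\mathbf EX'^2=k$ and $\mathbf EX'^4\le Ck^2$, Hölder's inequality gives $\mathbf E|X'|\ge\sqrt k/C$. Thus, for $C_2$ large,

$$\chi(X):=\frac{(1-\varepsilon)\tilde Z}{\varepsilon\,\mathbf E|X'|}\in[-\tfrac12,\tfrac12].$$

Given $X$, with probability $1-\varepsilon$ draw $X'$ from the coupling of Step 1. With probability $\varepsilon$ draw it from its own law, reweighted by the density

$$1+\chi(X)\big(\operatorname{sgn}X'-\mathbf E\operatorname{sgn}X'\big).$$

Then draw the whole block from its conditional law given $X'$.

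Because $\mathbf E\chi(X)=0$, the block has the correct law. Different simulated blocks are independent, so $\omega'$ has the correct law. The reweighted law has mean $\chi(X)\mathbf E|X'|$, and hence

$$\mathbf E(X'_{i+1}\mid\omega)=(1-\varepsilon)(X_i-Z_i+\tilde Z_i).\tag{10}$$

*Step 3: averaging.* Let $\hat y$, $\hat\xi$ and $r$ be the conditional expectations of $y'$, $\xi'$ and $r'$ given $\omega$. They are predictable, because the simulation up to time $t$ uses only blocks of $\omega$ that end before $t$. By convexity, $\hat y\in c\mathcal K$ and $\|r\|\le\|r'\|$. Also,

$$x^\circ+vU\hat\xi+S\hat y=r,\qquad r[T]=0.$$

Let $t$ lie in block $j$. By (10), $(1-\varepsilon)\xi[t]-\hat\xi[t]$ is the sum of three terms:

- $(1-\varepsilon)\sum_{i\le j-2}(Z_i-\tilde Z_i)$;
- $(1-\varepsilon)$ times the sum of $\xi$ over block $j-1$, if it exists, and block $j$ up to $t$;
- minus the conditional expectation of the sum of $\xi'$ over block $j$ up to $t$.

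By (9) and Bernstein's inequality, the total has $\psi$-norm at most $C\sqrt{\min\{k,T\}}$. By (8), Lemma 2 applies to $w=vU((1-\varepsilon)\xi-\hat\xi)$. Adding the resulting buffer to $\hat y$ gives $y$. ∎

### A.5 Proof of Theorem 1

*Upper bound.* Let $v=1/(1-\varepsilon)$. Take a rule $y^0\in(1-\varepsilon)\mathcal K$ whose success event $E=\{x^\circ+vUg+Sy^0(g)=0\}$ has probability $p>0$. The Gaussian law conditioned on $E$ has relative entropy $\ln(1/p)$. Let $\tilde g$ be given by (T) for this law.

The rule $y'=y^0(\tilde g)$ is adapted to $g$. Since $\tilde g\in E$ almost surely,

$$\|x^\circ+vUg+Sy'\|^2=v^2\|U(g-\tilde g)\|^2\le2v^2\ln(1/p).$$

Transfer this rule to the model $(\omega,\xi)$ by Lemma 4, and let $p$ approach $\Pi(1-\varepsilon,v)$. With $\Psi_+=\Psi(1-\varepsilon,v)$, this gives $J(1-2\varepsilon/3)\le\sqrt{\Psi_+}+\delta$. By Lemma 3,

$$\mathcal E^2\le\big(\sqrt{\Psi_+}+3\delta\big)^2\le(1+3\delta)\Psi_++3\delta+9\delta^2.$$

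This implies the stated upper bound.

*Lower bound.* By Lemma 3, some adapted $y'\in(1+2\varepsilon/3)\mathcal K$ has $\|x^\circ+U\xi+Sy'\|\le\mathcal E+3\delta$. Transfer it to the Gaussian model by Lemma 4 with $v=1$. We obtain a rule $y\in(1+\varepsilon)\mathcal K$ and a predictable zero-sum $r$ such that $\|r\|\le\mathcal E+3\delta$ and

$$\mathbf P\big(x^\circ+(1-\varepsilon)Ug+Sy=r\big)\ge1-\delta.$$

Write $r=(1-\varepsilon)U\alpha$ with $\alpha\in\mathbb R^{T-1}$. Since $U$ is triangular, $\alpha$ is predictable. Therefore $g\mapsto\tilde g=g-\alpha(g)$ is a bijection of $\mathbb R^{T-1}$ whose inverse is adapted.

Given its past, $\tilde g(t)$ has law $N(-\alpha(t),1)$. So the law $\nu$ of $\tilde g$ is equivalent to the Gaussian law. By the chain rule, its relative entropy is

$$H=\tfrac12\|\alpha\|^2=\frac{\|r\|^2}{2(1-\varepsilon)^2}.$$

Written as a function of $\tilde g$, the rule $y$ is admissible in the definition of $\Pi(1+\varepsilon,1-\varepsilon)$. Its success event $E$ has $\nu(E)\ge1-\delta$. Relative entropy does not increase when we pass to the indicator of $E$, and the binary entropy of $\nu(E)$ is at most $2\sqrt\delta$. Hence

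$$H\ge(1-\delta)\ln\frac1{\Pi(1+\varepsilon,1-\varepsilon)}-2\sqrt\delta.$$

With $\Psi_-=\Psi(1+\varepsilon,1-\varepsilon)$, it follows that

$$(1-\delta)\Psi_-\le(\mathcal E+3\delta)^2+4\sqrt\delta\le(1+3\delta)\mathcal E^2+5\sqrt\delta.$$

Thus $\mathcal E^2\ge(1-4\delta)\Psi_--5\sqrt\delta$, which implies the stated lower bound. ∎

### A.6 Proof of Theorem 2

The lower bound is Lemma 1. For the upper bound, let $q_n(\cdot)$ be the given controller, and let $\nu$ be the law of $\omega$ conditioned on $d=m$.

We generate $\tilde\omega\sim\nu$ by Marton's sequential coupling [9]. Given the simulated past, let $\ell_t$ be the density of the next coordinate under $\nu$, with respect to the law of $\omega(t)$. Keep $\tilde\omega(t)=\omega(t)$ with probability $\min\{1,\ell_t(\omega(t))\}$. Otherwise, redraw it with density proportional to $(\ell_t-1)_+$.

Let $\alpha(t)$ be the conditional probability of a redraw at $t$, given $\omega$. Jensen's inequality, the bound $(1-\ell)_+^2\le2(\ell\ln\ell-\ell+1)$ and the chain rule for entropy give

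$$\|\alpha\|^2\le\sum_t\mathbf E\big(1-\ell_t(\omega(t))\big)_+^2\le2\ln(1/p).$$

Use the profiles $\mathbf E(q_n(\tilde\omega)\mid\omega)$. They are adapted, and they are feasible by convexity. Mark quantities computed from $\tilde\omega$ with a tilde. The given controller produces $\tilde m$ on $\tilde\omega$, so the new controller satisfies

$$d-m=\mathbf E\Big((b-\tilde b)+\sum_n(P_n-\tilde P_n)q_n(\tilde\omega)-(m-\tilde m)\ \Big|\ \omega\Big).$$

Put $M_b=M_e\sum_{j<T}|f(j)|$. We bound the Euclidean norms of the three terms.

- The first is at most $M_b|\alpha|$, by Young's convolution inequality.
- In the second, the loads arriving at $t$ contribute a vector of norm at most $M_a\alpha(t)$, supported in $[t,t+D-1]$. Each slot lies in at most $D$ of these supports, so the total is at most $M_a\sqrt D|\alpha|$.
- The map $\zeta\mapsto m-\mu$ is the adjoint of the time-reversed Cesàro operator, so it has norm at most $2$ by Hardy's inequality. The third term is thus at most $2(M_b+M_a)|\alpha|$.

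Hence $|d-m|\le3M|\alpha|$, and Lemma 1 completes the proof. ∎

### A.7 Proof of Corollary 1

Success means that loads of sizes $c\lambda_n$ with windows $I_n$ consume exactly $w$. The interval inequalities are clearly necessary.

If they hold, then $w\ge0$, and earliest-deadline-first service with capacity $w(t)$ meets all deadlines [7]. No capacity is unused, because $w[T]=c\sum_n\lambda_n$. This rule is adapted. To make it feasible on all other paths, use capacity $w(t)_+$ and complete any unfinished load at its deadline. ∎

### A.8 Proof of Theorem 3

Normalize $\gamma=1$. Choose $\varepsilon\to0$ so slowly that its ratio to the expression in (4) tends to infinity. Then Theorem 1 applies eventually. We claim that, for $c=1\pm\varepsilon$ and $v\in[\frac12,2]$,

$$(1-o(1))\,G\Big(\frac{(c-\varepsilon)B}{v\sqrt T}\Big)\le\Pi(c,v)\le(1+o(1))\,G\Big(\frac{(c+\varepsilon)B}{v\sqrt T}\Big).\tag{11}$$

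After $i$ slots, the fastest profile of type $j$ leads the uniform profile by $\min\{1,iu_j\}-i/D_j$. The slowest profile is its time reversal, so its lags have the same sum over $i$. Therefore $|(Sy)[t]|\le B$ for all $y\in\mathcal K$. By (2), this also shows $\rho\le B$.

*Upper bound in (11).* Success requires $|v\beta(t)|\le cB$ at integer times. Given these values, $\beta$ is their linear interpolation plus independent bridges on the unit intervals. All these bridges are bounded by $\varepsilon B/v$ with probability at least $1-2Te^{-2\varepsilon^2B^2/v^2}=1-o(1)$. In that case $\sup|v\beta|\le(c+\varepsilon)B$.

*Lower bound in (11).* Let $h=-v\beta$. For $1\le t\le T-D+1$, let $\hat h(t)$ be $h(t)$ clipped to $\pm(c-\varepsilon)B$. For all other $t$, let $\hat h(t)=0$.

For each load arriving at $t$, move a fraction $|\hat h(t)|/B$ of the way from the uniform profile to the fastest one if $\hat h(t)>0$, and to the slowest one otherwise. This defines an adapted $y\in(c-\varepsilon)\mathcal K$ with

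$$(Sy)[t]=\sum_{i=1}^D\big(a_i\,\hat h(t-i+1)_+-a_i'\,\hat h(t-i+1)_-\big),$$

where $a$ and $a'$ are probability vectors.

Consider the following event, in which all times are integers in $[0,T]$:

- $|h(t)|\le(c-\varepsilon)B$ for all $t$;
- $|h(t)-h(t')|\le\varepsilon\rho/2$ whenever $|t-t'|\le D$.

On this event each $\hat h(t-i+1)$ is within $\varepsilon\rho/2$ of $h(t)$. Near the two ends this uses $h(0)=h(T)=0$. Hence $|(Sy)[t]-h(t)|\le\varepsilon\rho$. Adding the buffer (2) for the clipped difference gives a rule in $c\mathcal K$ that succeeds on this event.

Šidák's inequality [12] states that, for jointly Gaussian centered variables $X_i$ and constants $c_i$,

$$\mathbf P(|X_i|\le c_i\text{ for all }i)\ge\mathbf P(|X_1|\le c_1)\,\mathbf P(|X_i|\le c_i\text{ for all }i\ge2).$$

We use it to remove the increment conditions one at a time. The probability of the event is then at least

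$$\Big(1-2T^2e^{-\varepsilon^2\rho^2/(8v^2D)}\Big)\,G\Big(\frac{(c-\varepsilon)B}{v\sqrt T}\Big).$$

The first factor tends to $1$, which proves (11).

*Conclusion.* The function $\Gamma=\ln(1/G)$ is continuous, tends to $0$ at infinity, and satisfies $\Gamma(x)\sim\pi^2/(8x^2)$ as $x\to0$. Therefore

$$\Gamma((1+o(1))x)=(1+o(1))\Gamma(x)+o(1)$$

uniformly in $x>0$. Theorem 1 and (11) now give the first formula.

For the second, (5) gives $\Phi\sim\gamma^2\ln T/T$. The same properties of $\Gamma$ give $\ln T+2\Gamma(x)\sim\ln T+\pi^2/(4x^2)$ uniformly in $x$. Substitute $x=B/(\gamma\sqrt T)$. ∎

### A.9 Proof of Proposition 1

Normalize $\sigma=1$, so that $B\ge1$ and $T\ge100B^2$. Let $h(t)\in[-B,B]$ be the consumption of load $t$ in slot $t$, minus $B$, and put $h(0)=h(T)=0$. Then $d=\mu+e+\Delta h$.

Given $h(t)$, the best predicted continuation returns linearly to $0$. So at time $t<T$, MPC minimizes $(e(t)+\Delta h(t))^2+h(t)^2/(T-t)$. Its decision $h(t)$ is the clipping to $[-B,B]$ of

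$$z(t)=\theta_t\big(h(t-1)-e(t)\big),\qquad\theta_t=\frac{T-t}{T-t+1}.$$

Let $r(t)=z(t)-h(t)$. Without clipping, this recursion would produce $d=m$. Solving the recursion gives

$$(d-m)[t]=-\sum_{\tau\le t}r(\tau)\frac{T-t}{T-\tau},\qquad t<T.$$

By (7), $d-m=U\alpha$ with $\alpha(t)=-r(t)/\sqrt{\theta_t}$. Hence $\|d-m\|^2\ge\|r\|^2$.

For $t\le T/2$ we have $1-\theta_t\le2/T$, and so

$$\mathbf Ez(t)^2\ge\mathbf Eh(t-1)^2+1-\frac{4(B^2+1)}T\ge\mathbf Eh(t-1)^2+0.92.$$

Also, $z(t)^2-h(t)^2\le3B\,\mathbf 1_{\{r(t)\ne0\}}$. Summing over $t\le n:=\lfloor T/2\rfloor-1$, and using $n\ge0.48T$, gives

$$\sum_{t\le n}\mathbf P(r(t)\ne0)\ge\frac{0.92n-B^2}{3B}\ge\frac T{7B}.$$

If $r(t)\ne0$ and $t\le n$, then $|h(t)|=B$. With conditional probability $1/2$ we then have $|z(t+1)|=\theta_{t+1}(B+1)\ge B+0.96$. Therefore

$$\|r\|^2\ge\frac{0.96^2}2\cdot\frac T{7B}\ge\frac T{16B}.$$

Lemma 1 completes the proof. ∎
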